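# Necessary and sufficient conditions for the global convergence of damped semismooth Newton methods for $\ell_1$ Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of Tikhonov functionals with an $\ell_1$ penalty and an injective bounded linear operator. In [Inverse Problems 31 (2015) 025005], Hans and Raasch globalized a B-semismooth Newton method by Armijo backtracking on the residual. Their convergence theorem is finite-dimensional and needs an assumption on an unknown accumulation point. In finite dimensions, we replace this assumption by an explicit inequality for the backtracking factor, which is necessary and sufficient for termination at the exact minimizer for all data and all starting vectors. We then treat the sequence space $\ell_2$, allowing general trial stepsizes $\tau_l$ and weights $\omega_k$ in the residual norm. With penalty weights $w_k$, the method terminates for all injective operators, all data and all starting vectors of finite merit value if and only if $\tau_{l+1}/\tau_l\to1$ and $\omega_k+w_k\to\infty$. Without the first condition the iterates can converge to a wrong point, and without the second they can diverge to infinity.

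## 1. Introduction

Let $K:\ell_2\to Y$ be an injective bounded linear operator from $\ell_2=\ell_2(\mathcal N)$ into a real Hilbert space, where $\mathcal N=\mathbb N$ or $\mathcal N=\{1,\dots,n\}$. Given $f\in Y$ and weights $w_k\ge w_*>0$, we wish to compute the unique solution $\hat u$ of

$$\min_{u\in\ell_2}\ \frac12\|Ku-f\|^2+\sum_{k\in\mathcal N}w_k|u_k|. \tag{1}$$

Such problems arise when an ill-posed equation is regularized by a sparsity constraint [2]. For any $\gamma>0$, the minimizer is the only zero of the Lipschitz mapping

$$F(u):=u-S(z(u)),\qquad z(u):=u-\gamma g(u),\qquad g(u):=K^*(Ku-f),$$

where $S(z)_k=\operatorname{sgn}(z_k)(|z_k|-\gamma w_k)_+$. Griesse and Lorenz [7] solved $F(u)=0$ by a locally convergent semismooth Newton method.

Following Pang [14], Hans and Raasch [9] globalized this method. They compute a direction from $F'(u,d)=-F(u)$, with $F'$ the directional derivative, and select a stepsize $t_j\in\{1,\beta,\beta^2,\dots\}$ by an Armijo rule with parameter $\sigma$ for $\Theta=\|F\|_p^p$, $p\in\{1,2\}$. For finite $\mathcal N$, their main result [9, Theorem 4.8] gives convergence to $\hat u$ if $\limsup t_j>0$, or if an accumulation point $u^*$ of the iterates satisfies

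$$\lim_{(u,v)\to(u^*,u^*)}\frac{\Theta(u)-\Theta(v)-\Theta'(u^*,u-v)}{\|u-v\|}=0. \tag{2}$$

Both hypotheses concern the outcome of the iteration.

Unconditional convergence has been obtained by changing the direction or the globalization principle. The modified method of [10], see also [8], and the polyhedral Newton-min methods of [4] solve complementarity problems or systems of inequalities even at points of differentiability. Other schemes use shrinkage steps and a filter [12], the forward-backward envelope [16], or subproblems on faces of the penalty [13]. These analyses are finite-dimensional. In Hilbert spaces, Wachsmuth [18] treats strongly convex problems by a line search on the dual, but (1) is not strongly convex in the ill-posed case. For linear complementarity problems, the danger of stalling at a kink is well known, and the idea of stepping just beyond the first kink is due to Harker and Pang [11], see also [3]. Finite termination of their method, once it approaches a suitably regular solution, was studied in [5, 17].

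Here we keep the direction and the Armijo test of [9] and determine exactly when they succeed. We prove the following.

* For finite $\mathcal N$, there is an explicit number $\nu<\infty$, depending only on $\gamma K^*K$ and $p$, with this property: the algorithm of [9] reaches $\hat u$ in finitely many steps for all $f$ and all starting vectors if and only if $(1-\beta)\nu\le1-\sigma$ for $p=1$, or $(1-\beta)\nu<1-\sigma$ for $p=2$ (Theorem 4.2).
* For $\mathcal N=\mathbb N$, we admit trial stepsizes $\tau_l$ and merit functionals $\sum_k\omega_k|F_k|^p$. Finite termination for all injective $K$, all $f$ and all starting vectors of finite merit value is equivalent to $\tau_{l+1}/\tau_l\to1$ together with $\omega_k+w_k\to\infty$ (Theorem 4.3). The infinite-dimensional case was left open in [9, Section 6].

The main difficulty is that a line search which crosses kinks might still zigzag into a point where several kinks meet. Our key observation is that this cannot happen: a convergent damped Newton sequence with summable stepsizes eventually moves on a straight line.

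Section 2 introduces the algorithm and shows that it can diverge in $\ell_2$. Section 3 describes the runs that do not terminate, and Section 4 contains the main theorems. In Section 5 we estimate $\nu$ in two examples.

## 2. The damped B-semismooth Newton method and its basic properties

We fix $p\in\{1,2\}$, $\sigma\in(0,1/p)$, weights $\omega_k$ with $\inf_k\omega_k>0$, and trial stepsizes $1=\tau_0>\tau_1>\cdots$ tending to $0$. We set

$$\Psi(r):=\sum_{k\in\mathcal N}\omega_k|r_k|^p,\qquad\Theta(u):=\Psi(F(u)),\qquad\beta:=\liminf_{l\to\infty}\frac{\tau_{l+1}}{\tau_l}.$$

A vector $u\in\ell_2$ is *admissible* if $\Theta(u)<\infty$. Since $F(u)-u$ is finitely supported, this means $\Psi(u)<\infty$. All finitely supported vectors are admissible.

**Algorithm 1.** Choose an admissible $u^{(0)}$. For $j=0,1,\dots$:

1. Stop if $F(u^{(j)})=0$.
2. Solve $F'(u^{(j)},d^{(j)})=-F(u^{(j)})$.
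3. Let $t_j$ be the largest $t\in\{\tau_0,\tau_1,\dots\}$ with
$$\Theta(u^{(j)}+td^{(j)})\le(1-p\sigma t)\,\Theta(u^{(j)}). \tag{3}$$
4. Set $u^{(j+1)}=u^{(j)}+t_jd^{(j)}$.

For $\omega_k=1$ and $\tau_l=\beta^l$, this is [9, Algorithm 1] with an exact stopping test. We say that the algorithm *terminates* if $u^{(j)}=\hat u$ for some $j$.

### 2.1. The feasibility of the iteration

Let $M:=K^*K$ and $T:=I-\gamma M$. For a finite set $B\subset\mathcal N$, let $P_B$ be the coordinate projection and

$$G_B:=I-P_BT=(I-P_B)+\gamma P_BM.$$

The block $M_{B,B}$ is positive definite, so $G_B$ is boundedly invertible. Moreover, $G_B^{-1}r-r$ is supported in $B$.

An index $k$ is *active*, *degenerate* or *strictly inactive* at $u$ if $|z_k(u)|$ is greater than, equal to or less than $\gamma w_k$, respectively. Only finitely many indices are active or degenerate. A *pattern* is a finitely supported $s\in\{-1,0,1\}^{\mathcal N}$. Its *cell* is the closed convex set

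$$Z_s:=\{u:\ s_kz_k(u)\ge\gamma w_k\text{ if }s_k\ne0,\quad|z_k(u)|\le\gamma w_k\text{ if }s_k=0\}.$$

The cells cover $\ell_2$. Writing $P_s,G_s$ for $P_{\operatorname{supp}s},G_{\operatorname{supp}s}$, we have

$$F(u)=G_s(u-v_s)\quad\text{on }Z_s,\qquad v_s:=\gamma G_s^{-1}\big(P_sK^*f-(w_ks_k)_k\big). \tag{4}$$

The vector $v_s$ is supported in $\operatorname{supp}s$. The next lemma is a variant of [9, Lemma 3.1 and Theorem 3.5].

**Lemma 2.1.** *Let $u\in\ell_2$.*

*(a) Every cell that meets a sufficiently small neighborhood of $u$ contains $u$.*

*(b) For each $h\in\ell_2$ there is a pattern $s$ with $u+th\in Z_s$ for all small $t\ge0$. In particular, $F'(u,h)=G_sh$.*

*(c) For each $r\in\ell_2$, the equation $F'(u,h)=r$ has exactly one solution.*

*Proof.* Since $z(u)\in\ell_2$ and $w_k\ge w_*$, the nonzero numbers among $\big||z_k(u)|-\gamma w_k\big|$ have a lower bound $\delta\in(0,\gamma w_*]$. If $u'\in Z_s$ and $\|z(u')-z(u)\|<\delta$, then $u\in Z_s$. This proves (a), and (b) follows from the convexity of the cells.

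Componentwise differentiation gives $F'(u,h)=h-\Pi(Th)$, where $\Pi$ is the projection onto the finite-dimensional cone

$$Q(u):=\{\xi:\ \xi_k=0\text{ for strictly inactive }k,\quad z_k(u)\xi_k\ge0\text{ for degenerate }k\}.$$

With $\xi=h-r$, the equation in (c) reads $\xi=\Pi(\xi-(\gamma M\xi-Tr))$. It characterizes the unique minimizer of $\frac\gamma2\|K\xi\|^2-\langle Tr,\xi\rangle$ on $Q(u)$. $\square$

Hence in each step there is a pattern $s_j$ with

$$u^{(j)}\in Z_{s_j},\qquad d^{(j)}=-G_{s_j}^{-1}F(u^{(j)})=v_{s_j}-u^{(j)}, \tag{5}$$

and $F(u^{(j)}+td^{(j)})=(1-t)F(u^{(j)})$ for small $t$. As $(1-t)^p<1-p\sigma t$ on $(0,1]$, Algorithm 1 is well defined.

### 2.2. Escape to infinity

In finite dimensions the level sets of $\Theta$ are compact [9, Proposition 4.5]. In $\ell_2$, even the iterates can be unbounded.

**Proposition 2.2.** *Let $\mathcal N=\mathbb N$ and $\liminf_k(\omega_k+w_k)<\infty$. For all $\gamma,p,\sigma$ and $(\tau_l)$, there are a compact injective $K:\ell_2\to\ell_2$ and a finitely supported $u^{(0)}$ such that, with $f=0$, the iterates satisfy $\|u^{(j)}\|\to\infty$.*

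*Proof.* We arrange that each step hands a large residual component over to a new index.

A subsequence of $(\omega_k,w_k)$ converges in $(0,\infty)^2$. Replacing $(K,w)$ by $(\sqrt\gamma K,\gamma w)$ and rescaling $\omega$ and $(u,w)$, we may assume that $\gamma=1$ and that the limit is $(1,1)$. We work with positions $0,1,2,\dots$, which are successively attached to distinct indices with $w_k>1/2$. Until a position is attached, it carries the provisional weights $\omega_k=w_k=1$.

*The operator.* Let $b_0,b_1,\dots$ be orthonormal. The columns $a_k=Ke_k$ will be $a_0=-\varepsilon_0b_0$ and, for even $m\ge0$,

$$a_{m+1}=\alpha_m(b_{m+1}-b_m),\qquad a_{m+2}=c_ma_{m+1}+\kappa_ma_m-\varepsilon_{m+2}b_{m+2},$$

where $0<\alpha_m,\varepsilon_m\le2^{-m-1}$, $0<c_m<1$ and $0<\kappa_m\le1/4$.

Every such choice defines a compact injective operator. Indeed, for even $m$ put $Re_{m+2}=c_me_{m+1}+\kappa_me_m$, and let $R$ vanish on the other unit vectors. Then $\|R^i\|\le2\cdot4^{1-i}$ and $K=K_0(I-R)^{-1}$, where $K_0e_m=-\varepsilon_mb_m$ and $K_0e_{m+1}=a_{m+1}$. The operator $K_0$ is Hilbert–Schmidt and block diagonal with invertible $2\times2$ blocks.

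If $m$ is even and $\operatorname{supp}u\subset\{0,\dots,m\}$, then $g_k(u)=0$ for odd $k\ge m+3$, and $|g_k(u)|\le|g_{k-2}(u)|/4$ for even $k\ge m+4$. For such $u$,

$$|g_{m+2}(u)|<2\quad\Longrightarrow\quad\text{every }k\ge m+3\text{ is strictly inactive, with }F_k(u)=0. \tag{6}$$

Appending a column whose index is strictly inactive at an iterate changes neither $\Theta$ nor the Newton direction there. At trial points it can only increase $\Theta$.

*The induction hypothesis.* At stage $j$, let $m=2j$. The columns $a_0,\dots,a_{m+1}$ have been chosen, and the positions below $m$ have been attached. The run of Algorithm 1 for these columns, started at $u^{(0)}=-8e_0$, has the following properties.

* (A) No test (3) performed in the first $j$ steps holds with equality, and $u^{(0)},\dots,u^{(j)}$ have no degenerate index.
* (B) For $i\le j$, $\operatorname{supp}u^{(i)}\subset\{0,\dots,2i\}$ and $\|u^{(i)}\|>i$. For $i<j$, $|g_{2i+2}(u^{(i)})|<2$.
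* (C) At $u:=u^{(j)}$, we have $g_k<-w_k$ for all $k\le m+1$. Moreover, $z_m<-w_m$, and $z_k>w_k$ for the other $k\le m+1$.

For $j=0$, take $\varepsilon_0=\alpha_0=1/2$. Then $g_0=g_1=-2$, $z_0=-6$ and $z_1=2$. We pass from $j$ to $j+1$ in four steps.

*Step 1: choice of $\kappa_m$ and $c_m$.* Write $g_m(u)=-1-\delta'$, and fix $\kappa_m\in(0,1/4]$ with $\kappa_m|g_m(u)|<1$. For $0<\delta<\min\{1,\delta',|g_{m+1}(u)|-1\}$, set

$$c_m:=\frac{1+\delta-\kappa_m|g_m(u)|}{|g_{m+1}(u)|}\in(0,1).$$

Then $g_{m+2}(u)=-1-\delta$ and $F_{m+2}(u)=-\delta$, whatever the value of $\varepsilon:=\varepsilon_{m+2}$. By (6), position $m+2$ is strictly inactive at the earlier iterates. By (A), we can fix $\delta$ so small that the first $j$ steps are unchanged.

*Step 2: choice of $\varepsilon$.* All positions in $B=\{0,\dots,m+2\}$ are active at $u$, with $F_m=g_m-1$ and $F_k=g_k+w_k$ otherwise. Put $h=c_me_{m+1}+\kappa_me_m-e_{m+2}$. Then $Kh=\varepsilon b_{m+2}$ is orthogonal to $a_0,\dots,a_{m+1}$. Hence $\langle h,g(u)\rangle=0$ and

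$$\mu:=-\langle h,F(u)\rangle=1+\kappa_m-c_m>0.$$

By the same orthogonality, the Newton equation $M_{B,B}d=-F(u)$ has the solution

$$d=d'+\mu\varepsilon^{-2}h.$$

Here $d'$ solves the corresponding system on $\{0,\dots,m+1\}$ and does not depend on $\varepsilon$.

Along $u(t)=u+td$ we have $g_k(u(t))=g_k(u)-tF_k(u)$ for $k\in B$. Also, $d_k\ge d'_k$ for $k\le m+1$. We can therefore choose $\bar t\in(0,1)$, independent of $\varepsilon$, such that for $0\le t\le\bar t$,

$$(1-t)(2+\delta'-\delta)\ge2,\qquad z_k(u(t))>w_k\quad\text{for }k\in B\setminus\{m,m+2\}.$$

For these $t$, we also have $g_k(u(t))<-w_k$ for all $k\in B$.

Let $L=1+\Theta(u)^{1/p}$ and fix a trial stepsize $\tau\le\bar t/L$. Choose $\varepsilon$ so small that $\max\{\varepsilon,2\varepsilon/(\mu\tau)\}\le2^{-m-3}$ and

$$z_m(u(t))>1,\qquad z_{m+2}(u(t))<-1,\qquad\|u(t)\|>j+1\qquad\text{for }\tau\le t\le\bar t.$$

For such $t$, put $A_1=(1-t)(2+\delta')$ and $A_2=(1-t)\delta$. Then $|F_m(u(t))|=A_1-2$ and $|F_{m+2}(u(t))|=A_2+2$, while the other components are $(1-t)F_k(u)$. Since $A_1-2\ge A_2$, convexity gives $(A_1-2)^p+(A_2+2)^p\le A_1^p+A_2^p$. Thus

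$$\sum_{k\in B}\omega_k|F_k(u(t))|^p\le(1-t)^p\Theta(u)<(1-p\sigma t)\Theta(u),\qquad\tau\le t\le\bar t. \tag{7}$$

*Step 3: choice of $\alpha_{m+2}$.* Set $\alpha_{m+2}=\lambda\varepsilon/(\mu\tau)$ with $\lambda\in(1,2)$. Then $g_{m+3}$ vanishes at $u^{(0)},\dots,u^{(j)}$, and $g_{m+3}(u(t))=-\lambda t/\tau$. The new column adds $(\lambda t/\tau-1)_+^p$ to $\Theta(u(t))$, so every $t>L\tau$ is rejected. By (7), $\tau$ passes the test if $\lambda$ is close to $1$. We choose such a $\lambda$, avoiding the finitely many values that give equality in (3) at a trial stepsize $t\ge\tau$. Then $t_j\in[\tau,\bar t]$, and (A)–(C) hold for $j+1$.

*Step 4: attachment.* By (A), a small change of the weights preserves the stepsizes and patterns of the first $j+1$ steps, and the iterates vary continuously. Hence (A)–(C) persist if we attach positions $m$ and $m+1$ to unused indices whose weights are close enough to $(1,1)$. This completes the induction.

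Finally, let $b_k$ be the unit vector of the index attached to position $k$. Each index $k$ that is never used receives the column $2^{-k}e_k$ and plays no role in the iteration. By (6), the iterate $u^{(i)}$ no longer changes after stage $i+2$, and it is the $i$th iterate for the complete operator. By (B), $\|u^{(i)}\|>i$. $\square$

## 3. The structure of nonterminating iterations

In view of Proposition 2.2, we will use the hypothesis

$$\inf_{\|h\|=1}\|Kh\|>0\qquad\text{or}\qquad\omega_k+w_k\to\infty. \tag{H}$$

The first alternative always holds for finite $\mathcal N$.

### 3.1. Convergence of the iterates

**Lemma 3.1.** *Let $U\subset\ell_2$ be such that $F(U)$ is bounded.*

*(a) If there is a finite set $J$ with $|F_k(u)|\le\gamma w_k/2$ for all $u\in U$ and $k\notin J$, then $U$ is bounded.*

*(b) If $F(U)$ is relatively compact, then $U$ meets only finitely many cells.*

*Proof.* For $u\in U$, write $r=F(u)$, $x=S(z(u))=u-r$ and $y=z(u)-x=r-\gamma g(u)$.

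(a) From $\langle x,y\rangle=\gamma\sum_kw_k|x_k|$ we obtain

$$\|Kx\|^2+\sum_kw_k|x_k|=\gamma^{-1}\langle x,r\rangle+\langle Kx,f-Kr\rangle.$$

Hence, with $c>0$ independent of $u$,

$$\|Kx\|^2+\tfrac12w_*\|x\|\le c\,(\|P_Jx\|+\|Kx\|).$$

As $K$ is injective, the range of $K^*$ is dense. Approximating the vectors $e_k$, $k\in J$, from this range, we find for each $\varepsilon>0$ a constant $c_\varepsilon$ with $\|P_Jx\|\le\varepsilon\|x\|+c_\varepsilon\|Kx\|$. The choice $\varepsilon=w_*/(4c)$ bounds $x$, and hence $u$.

(b) A relatively compact set has uniformly small tails, so $U$ is bounded by (a). If the claim fails, there are $u^i\in U$ and distinct indices $k_i$ with $|z_{k_i}(u^i)|\ge\gamma w_{k_i}$. Then $|y^i_{k_i}|\ge\gamma w_*$. We may assume that $r^i$ converges.

Both $x_k$ and $y_k$ are nondecreasing functions of $z_k$. Differences of two members of the sequence therefore satisfy $\langle\Delta x,\Delta y\rangle\ge0$, which gives

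$$\gamma\|K\Delta u\|^2\le\langle(I+\gamma M)\Delta u,\Delta r\rangle.$$

So $Ku^i$ converges, and then $y^i$ converges in $\ell_2$. This contradicts $|y^i_{k_i}|\ge\gamma w_*$. $\square$

**Proposition 3.2.** *If Algorithm 1 does not terminate, then $\sum_jt_j<\infty$. If (H) holds as well, the iterates converge in $\ell_2$.*

*Proof.* Suppose that $\sum_jt_j=\infty$. By (3), $\Theta(u^{(j)})\to0$, so $F(u^{(j)})\to0$ in $\ell_2$. By Lemma 3.1(b), only finitely many patterns occur in (5). Thus $d^{(j)}\to0$, and $F(v_{s_j})\to0$ because $F$ is Lipschitz. As $F(v_{s_j})$ takes finitely many values, it vanishes for some $j$. The full step is then accepted and the algorithm terminates, a contradiction.

For the second claim, it suffices to bound $\|G_{s_j}^{-1}\|$, since $F(u^{(j)})$ is bounded. Suppose first that $\|Kh\|^2\ge c\|h\|^2$ for all $h$, with $c>0$. The vector $\xi=G_B^{-1}r-r$ is supported in $B$ and satisfies $\gamma P_BM\xi=P_BTr$. Hence $\gamma c\|\xi\|\le\|T\|\|r\|$, uniformly in $B$.

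Now let $\omega_k+w_k\to\infty$. Then $\omega_kw_k^p\to\infty$, and

$$\big(|F_k(u^{(j)})|/w_k\big)^p\le\Theta(u^{(0)})/(\omega_kw_k^p).$$

By Lemma 3.1(a), there is $W$ with $\|z(u^{(j)})\|<\gamma W$ for all $j$. An index with $w_k\ge W$ is always strictly inactive. For it, $u^{(j+1)}_k=(1-t_j)u_k^{(j)}$, and so $|F_k(u^{(j)})|=|u_k^{(j)}|\le|u^{(0)}_k|$. For the remaining indices,

$$\Big(\sum_{k>m,\ w_k<W}|F_k(u^{(j)})|^2\Big)^{p/2}\le\frac{\Theta(u^{(0)})}{\inf\{\omega_k:k>m,\ w_k<W\}}\to0\qquad(m\to\infty).$$

The residuals thus have uniformly small tails and form a relatively compact set. By Lemma 3.1(b), only finitely many operators $G_{s_j}$ occur. $\square$

### 3.2. Exclusion of zigzagging

The following result does not depend on how the stepsizes are selected.

**Proposition 3.3.** *Let $u^{(j)}\in Z_{s_j}$ and $u^{(j+1)}=(1-t_j)u^{(j)}+t_jv_{s_j}$, with $t_j\in(0,1]$. If $\sum_jt_j<\infty$ and $u^{(j)}\to u^*$, then $v_{s_j}$ is constant for large $j$.*

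*Proof.* By Lemma 2.1(a), after discarding finitely many steps we have $u^*\in Z_{s_j}$ and $t_j<1$ for all $j$. Let $r=F(u^*)$ and $h^j=u^*-v_{s_j}$, so that $G_{s_j}h^j=r$. We compare $h^j$ with the solution $h$ of the *backward* Newton equation $F'(u^*,h)=r$. With $\Pi$ the projection onto $Q(u^*)$, set

$$\xi=\Pi(Th),\quad\eta=Th-\xi,\qquad\xi^j=P_{s_j}Th^j,\quad\eta^j=Th^j-\xi^j.$$

Since $h=\xi+r$ and $h^j=\xi^j+r$, we have $\xi^j-\xi=h^j-h$ and $\eta^j-\eta=-\gamma M(h^j-h)$. Also, $\langle\xi,\eta\rangle=\langle\xi^j,\eta^j\rangle=0$. As in the usual uniqueness proof for monotone complementarity problems [1], we expand $\langle\xi^j-\xi,\eta^j-\eta\rangle$ and find

$$\langle\xi^j,\eta\rangle+\langle\eta^j,\xi\rangle=\gamma\|K(h^j-h)\|^2. \tag{8}$$

Let $D$ be the finite set of degenerate indices at $u^*$, and let $\epsilon_k=\operatorname{sgn}z_k(u^*)$. Define

$$V(\zeta):=\sum_{k\in D}\Big(|\eta_k|(\epsilon_k\zeta_k)_++|\xi_k|(-\epsilon_k\zeta_k)_+\Big),$$

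$$L_j(\zeta):=-\langle P_{s_j}\zeta,\eta\rangle-\langle(I-P_{s_j})\zeta,\xi\rangle.$$

An active index of $u^*$ lies in $\operatorname{supp}s_j$ and has $\eta_k=0$. A strictly inactive one lies outside $\operatorname{supp}s_j$ and has $\xi_k=0$. On $D$ we have $\xi_k=\epsilon_k|\xi_k|$ and $\eta_k=-\epsilon_k|\eta_k|$. Therefore

$$L_j(\zeta)=\sum_{k\in D\cap\operatorname{supp}s_j}|\eta_k|\epsilon_k\zeta_k-\sum_{k\in D\setminus\operatorname{supp}s_j}|\xi_k|\epsilon_k\zeta_k\le V(\zeta).$$

Equality holds at $\zeta^j:=T(u^{(j)}-u^*)=z(u^{(j)})-z(u^*)$. Indeed, $u^{(j)},u^*\in Z_{s_j}$ implies $\epsilon_k\zeta^j_k\ge0$ in the first sum and $\epsilon_k\zeta_k^j\le0$ in the second.

Now $\zeta^{j+1}=(1-t_j)\zeta^j-t_jTh^j$. Using (8), we obtain

$$V(\zeta^{j+1})\ge L_j(\zeta^{j+1})=(1-t_j)V(\zeta^j)+t_j\gamma\|K(h^j-h)\|^2.$$

Since $V\ge0$ and $\zeta^i\to0$, iterating this inequality yields

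$$0=\lim_{i\to\infty}V(\zeta^i)\ge t_j\gamma\|K(h^j-h)\|^2\prod_{i>j}(1-t_i).$$

The product is positive and $K$ is injective. Hence $h^j=h$, that is, $v_{s_j}=u^*-h$ for all $j$. $\square$

## 4. The global convergence criteria

For $0<\Psi(r)<\infty$ and finitely supported $q$, let $[r,q]:=\Psi'(r,q)/(p\Psi(r))$, where

$$\Psi'(r,q)=\begin{cases}\sum_{r_k\ne0}\omega_k\operatorname{sgn}(r_k)q_k+\sum_{r_k=0}\omega_k|q_k|,&p=1,\\[2pt]2\sum_k\omega_kr_kq_k,&p=2.\end{cases}$$

For finite $B,C\subset\mathcal N$, put $E_{B,C}:=I-G_CG_B^{-1}=(P_C-P_B)TG_B^{-1}$. We define

$$\nu:=\sup\big\{[r,E_{B,C}r]:\ B,C\text{ finite},\ r\ne0\text{ finitely supported}\big\}\in[0,\infty]. \tag{9}$$

This number does not depend on $f$ or $w$. Since $E_{B,C}$ is bounded and its values are supported in $B\cup C$, truncation of $r$ shows that $[r,E_{B,C}r]\le\nu$ whenever $0<\Psi(r)<\infty$.

For finite $\mathcal N$, $\nu$ is finite and is the largest logarithmic norm [15] of the matrices $E=E_{B,C}$. If in addition $\omega_k=1$, then

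$$\nu=\max_{B,C}\max_l\Big(E_{ll}+\sum_{k\ne l}|E_{kl}|\Big)\quad(p=1),\qquad\nu=\max_{B,C}\lambda_{\max}\Big(\frac{E+E^\top}2\Big)\quad(p=2).$$

We first evaluate the Armijo test on a line that crosses a kink $u^*$ at the stepsize $\theta$.

**Lemma 4.1.** *Let $r=F(u^*)=G_Bh$ with $0<\Psi(r)<\infty$, and let $q=E_{B,C}r$. Suppose that $F(u^*-\lambda h)=r-\lambda G_Ch$ for $0\le\lambda\le\delta$, where $\delta\in(0,1]$. For $\theta\in(0,1)$, set*

$$u_\theta:=u^*+\frac{\theta}{1-\theta}h,\qquad d_\theta:=-\frac{h}{1-\theta},$$

*and assume $F(u_\theta)=r/(1-\theta)$. Then $t\in[\theta,\delta]$ passes the test (3) at $u_\theta$ in the direction $d_\theta$ if and only if*

$$\varphi(t,\theta):=(t-\theta)[r,q]-(1-\sigma)t+\varrho(t,\theta)\le0.$$

*Here $\varrho\ge0$ is a continuous function on $\{0\le\theta\le t\le1\}$ determined by $r$ and $q$. For $p=1$ it vanishes for small $t$, and for $p=2$ it equals $\Psi((t-\theta)q-tr)/(2\Psi(r))$.*

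*Proof.* We have $u_\theta+td_\theta=u^*-\lambda h$ with $\lambda=(t-\theta)/(1-\theta)\le t$. Since $q=r-G_Ch$,

$$(1-\theta)F(u_\theta+td_\theta)=(1-t)r+(t-\theta)q.$$

Thus (3) is equivalent to $\varphi\le0$, where

$$\varphi(t,\theta):=\frac{\Psi((1-t)r+(t-\theta)q)-(1-p\sigma t)\Psi(r)}{p\Psi(r)}.$$

For $p=2$, the stated form follows by expanding the square. For $p=1$, apply $|a|\ge\operatorname{sgn}(r_k)a$ to each component with $r_k\ne0$. These inequalities are equalities for small $t$, because $q$ is finitely supported. $\square$

We can now prove the first main result, which concerns a fixed operator.

**Theorem 4.2.** *Let $K$ be bounded and injective, and let $\nu$ be given by (9).*

*(i) Assume (H). If $\beta=1$ or $(1-\beta)\nu<1-\sigma$, then Algorithm 1 terminates for every $f\in Y$ and every admissible $u^{(0)}$.*

*(ii) If $\beta<1$ and $(1-\beta)\nu>1-\sigma$, then there are $f\in Y$ and a finitely supported $u^{(0)}$ for which the iterates converge to a point $u^*\ne\hat u$.*

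*(iii) Let $\mathcal N$ be finite, $\tau_l=\beta^l$ and $(1-\beta)\nu=1-\sigma$. Then the conclusion of (i) holds for $p=1$, and that of (ii) holds for $p=2$.*

*Proof.* (i) Suppose that a run does not terminate. By Propositions 3.2 and 3.3, $\sum_jt_j<\infty$ and $u^{(j)}\to u^*$, and there are $j_0$ and $v$ with $t_j<1$, $u^*\in Z_{s_j}$ and $v_{s_j}=v$ for $j\ge j_0$. For these $j$, define

$$\theta_j:=1-\prod_{i\ge j}(1-t_i). \tag{10}$$

Then $t_j<\theta_j<1$ and $\theta_j\to0$. From $u^{(j+1)}-v=(1-t_j)(u^{(j)}-v)$ we get $h:=u^*-v=(1-\theta_j)(u^{(j)}-v)$. With $r=F(u^*)$, equations (4) and (5) give

$$u^{(j)}=u_{\theta_j},\qquad d^{(j)}=d_{\theta_j},\qquad F(u^{(j)})=\frac{r}{1-\theta_j}.$$

In particular, $0<\Psi(r)<\infty$. Take $B=\operatorname{supp}s_{j_0}$, and obtain $C$ and $\delta$ from Lemma 2.1(b) for the direction $-h$ at $u^*$. Then Lemma 4.1 applies, and $\nu_0:=[r,q]$ is finite with $\nu_0\le\nu$.

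Choose $l=l(j)$ with $\tau_{l+1}<\theta_j\le\tau_l$. Then $l(j)\to\infty$, and $\tau_l$ was rejected in step $j$ because $\tau_l>t_j$. For large $j$, therefore,

$$\Big(1-\frac{\theta_j}{\tau_l}\Big)\nu_0+\frac{\varrho(\tau_l,\theta_j)}{\tau_l}>1-\sigma. \tag{11}$$

The second term tends to zero, and $\liminf_j\theta_j/\tau_{l(j)}\ge\beta$. Hence $\nu_0>0$ and $(1-\beta)\nu_0\ge1-\sigma$. This contradicts both alternatives in (i).

(ii) Choose $B,C$ and a finitely supported $r$ such that $q=E_{B,C}r$ and $\nu_0=[r,q]$ satisfy $(1-\beta)\nu_0>1-\sigma$. The vector $h=G_B^{-1}r$ is finitely supported, and $q=(P_C-P_B)Th$. Changing $C$ without changing $q$, we may assume $(Th)_k\neq0$ on the symmetric difference of $B$ and $C$. After a positive scaling of $r$, we also have $\|Th\|\le\gamma w_*/2$. Put

$$z^\circ_k:=\begin{cases}2\gamma w_k,&k\in B\cap C,\\\gamma w_k\operatorname{sgn}(Th)_k,&k\in B\setminus C,\\-\gamma w_k\operatorname{sgn}(Th)_k,&k\in C\setminus B,\\0,&\text{otherwise},\end{cases}\qquad u^*:=r+S(z^\circ).$$

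The range of $K^*$ is dense, so $P_{B\cup C}K^*$ maps onto the vectors supported in $B\cup C$. By an approximation followed by a small correction, we find $f$ such that $z(u^*)=Tu^*+\gamma K^*f$ equals $z^\circ$ on $B\cup C$ and $|z_k(u^*)|<\gamma w_*/2$ elsewhere. Then $F(u^*)=r\ne0$.

For $0\le\lambda\le1$, the points $u^*+\lambda h$ lie in one cell whose pattern has support $B$, and the points $u^*-\lambda h$ lie in one whose pattern has support $C$. Thus

$$F(u^*+\lambda h)=(1+\lambda)r,\qquad F(u^*-\lambda h)=r-\lambda G_Ch.$$

Let $0<\theta\le1/2$. Lemma 4.1 applies with $\delta=1$, and $F(u_\theta+td_\theta)=(1-t)F(u_\theta)$ for $0\le t\le\theta$. So $d_\theta$ is the Newton direction at $u_\theta$. Every $t<\theta$ passes the test and leads to $u_{\theta'}$, where $1-\theta'=(1-\theta)/(1-t)$.

Call $l$ *blocking* if $\varphi(\tau_m,\tau_{l+1})>0$ for all $m\le l$. Since $\varrho\ge0$, every $l$ with $(1-\tau_{l+1}/\tau_l)\nu_0>1-\sigma$ is blocking. Hence there are infinitely many blocking indices. For each of them, continuity gives $\delta_l\in(0,\tau_l-\tau_{l+1})$ with

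$$\varphi(\tau_m,\theta)>0\qquad\text{for }m\le l\text{ and }\tau_{l+1}\le\theta\le\tau_{l+1}+\delta_l.$$

Choose blocking indices $l_0<l_1<\cdots$ such that $\tau_{l_0}\le1/2$ and the numbers $t_i:=\tau_{l_i+1}$ satisfy $t_i\le2^{j-i}\delta_{l_j}$ for all $j<i$. Define $\theta_j$ by (10). Then

$$t_j<\theta_j\le\sum_{i\ge j}t_i\le t_j+\delta_{l_j}<\tfrac12.$$

At $u_{\theta_j}$, the algorithm therefore rejects $\tau_0,\dots,\tau_{l_j}$, accepts $t_j$ and moves to $u_{\theta_{j+1}}$. Started at the finitely supported vector $u_{\theta_0}$, it converges to $u^*\ne\hat u$.

(iii) Let $p=1$ and suppose that a run does not terminate. In (11), $\varrho$ vanishes for large $j$ and $\theta_j/\tau_l>\beta$. This gives the contradiction $(1-\beta)\nu>1-\sigma$.

For $p=2$, the supremum (9) is attained, and we repeat the construction of (ii) with $\nu_0=\nu$. It suffices to show that every $l$ is blocking. For $m<l$, we have $(1-\beta^{l+1-m})\nu>1-\sigma$, so $\varphi(\tau_m,\tau_{l+1})>0$. For $m=l$,

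$$\varphi(\tau_l,\tau_{l+1})=\tau_l^2\,\frac{\Psi((1-\beta)q-r)}{2\Psi(r)}.$$

This is positive, since $(1-\beta)q=r$ would imply $(1-\beta)\nu=1$. $\square$

For finite $\mathcal N$, condition (2) can thus be dropped from [9, Theorem 4.8] as soon as $\beta$ is close enough to $1$, and the theorem says exactly how close. Our second main result characterizes the parameters that work for all operators at once.

**Theorem 4.3.** *Fix $\gamma,p,\sigma,(w_k),(\omega_k)$ and $(\tau_l)$. For $\mathcal N=\mathbb N$, the following are equivalent.*

*(a) Algorithm 1 terminates for every bounded injective $K$, every $f$ and every admissible $u^{(0)}$.*

*(b) It terminates for every compact injective $K:\ell_2\to\ell_2$, every $f$ and every finitely supported $u^{(0)}$.*

*(c) $\tau_{l+1}/\tau_l\to1$ and $\omega_k+w_k\to\infty$.*

*For $\mathcal N=\{1,\dots,n\}$ with $n\ge2$, statement (a) is equivalent to $\tau_{l+1}/\tau_l\to1$.*

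*Proof.* Theorem 4.2(i) shows that (c) implies (a), and (a) clearly implies (b). Assume (b). Proposition 2.2 gives $\omega_k+w_k\to\infty$. Suppose that $\beta<1$. For $a>0$, take $K=M^{1/2}$ with

$$\gamma M=a\begin{pmatrix}1&-2\\-2&5\end{pmatrix}\oplus\operatorname{diag}(2^{-k})_{k\ge3}.$$

This operator is compact and injective. For $B=\emptyset$, $C=\{1\}$ and $r=e_1+e_2$, we get $E_{B,C}r=(1+a)e_1$. Hence $\nu\ge(1+a)\omega_1/(\omega_1+\omega_2)$. For large $a$, Theorem 4.2(ii) contradicts (b). Thus $\beta=1$, which means $\tau_{l+1}/\tau_l\to1$.

For finite $\mathcal N$, hypothesis (H) is automatic and the same example applies. $\square$

For instance, $\tau_l=2^{-\sqrt l}$ and $\omega_k=\log(e+k)$ give finite termination from $u^{(0)}=0$ for every problem (1) and every $\gamma>0$. Both conditions in (c) concern only tails, so any finite number of the weights and trial stepsizes of [9] may be kept.

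Finite termination in $\ell_2$ also makes the iteration independent of the discretization.

**Corollary 4.4.** *Let $\mathcal N=\mathbb N$, assume condition (c) of Theorem 4.3, and fix $K$, $f$ and a finitely supported $u^{(0)}$. There is $n_0$ such that, for all $n\ge n_0$, Algorithm 1 for problem (1) restricted to the first $n$ coordinates produces the same finite sequence of iterates, ending at $\hat u$.*

*Proof.* The run in $\ell_2$ involves finitely many iterates and trial points, all finitely supported. Let $n_0$ exceed every index that belongs to the support of one of these points, or is active or degenerate there. For $n\ge n_0$, the restricted problem has the same residuals and Newton directions at these points, and hence the same stepsizes. $\square$

## 5. Examples

### 5.1. Operators with bounded condition number

The number $\nu$ has a sharp bound that does not involve the dimension.

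**Proposition 5.1.** *Let $p=2$, $\omega_k=1$ and $\Lambda^{-1}I\le\gamma M\le\Lambda I$ with $\Lambda>1$. Then*

$$\nu\le\frac{(1+\Lambda)^2}{8\Lambda}.$$

*For each $\Lambda\ge3$, equality holds for some $2\times2$ matrix $\gamma M$ with eigenvalues $\Lambda^{\pm1}$.*

*Proof.* Put $c=(\Lambda+\Lambda^{-1})/2$, so that the claimed bound is $(c+1)/4$. For $r=G_Bh$, let $\tilde r=P_Bh+\gamma(I-P_B)Mh$. In each component, $(r_k,\tilde r_k)$ is a permutation of $(h_k,\gamma(Mh)_k)$. Hence the inequality $\langle\gamma Mh-\Lambda h,\gamma Mh-\Lambda^{-1}h\rangle\le0$ becomes

$$\|y\|^2\le(c^2-1)\|r\|^2,\qquad y:=cr-\tilde r.$$

The vector $E_{B,C}r$ equals $r-\tilde r$ on the symmetric difference of $B$ and $C$ and vanishes elsewhere. Moreover,

$$r_k(r_k-\tilde r_k)=r_ky_k-(c-1)r_k^2\le\frac{y_k^2}{4(c-1)}.$$

Summation gives $\langle r,E_{B,C}r\rangle\le\frac{c+1}4\|r\|^2$.

If $\Lambda\ge3$, then $c\ge5/3$, and there is a unit vector $r\in\mathbb R^2$ with $r_1=\sqrt{(c+1)/(4(c-1))}$. Let $H$ be a reflection of the plane with $Hr=-e_1$, and set $\gamma M=cI+\sqrt{c^2-1}\,H$. Its eigenvalues are $\Lambda^{\pm1}$, and $\gamma(Mr)_1=(2-c)r_1$. For $B=\emptyset$ and $C=\{1\}$, we obtain $[r,E_{B,C}r]=(c-1)r_1^2=(c+1)/4$. $\square$

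Suppose that $s_{\min}:=\inf_{\|h\|=1}\|Kh\|>0$. With $\gamma=1/(s_{\min}\|K\|)$, we can take for $\Lambda$ the condition number $\|K\|/s_{\min}$. For this $\gamma$ and the values $p=2$, $\beta=0.5$, $\sigma=0.01$ used in [9], the unmodified algorithm terminates from every starting vector whenever the condition number is at most $13.7$. This holds in every dimension and in $\ell_2$. At condition number $13.8$ it can already fail for $n=2$.

### 5.2. Inverse integration

Let $K\in\mathbb R^{n\times n}$ have the entries $1/n$ on and below the diagonal and zeros above it, as in [9, Section 5.1]. Then $M^{-1}$ is tridiagonal with off-diagonal entries $-n^2$. For $1<k<n$, take $B=\mathcal N$ and $C=\mathcal N\setminus\{k-1,k+1\}$. We find

$$E_{B,C}e_k=\frac{n^2}\gamma(e_{k-1}+e_{k+1}).$$

So $\nu\ge2n^2/\gamma$ for $p=1$ and $\omega_k=1$. In the setting of [9, Figure 2], where $n=500$, $\gamma=10^4$ and $\sigma=0.01$, this gives $\nu\ge50$. Convergence for all data and all starting vectors then requires $\beta\ge0.9802$. For $\beta=0.5$, Theorem 4.2(ii) provides data and a starting vector for which the method stalls.

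## 6. Discussion

For injective operators, the damped B-semismooth Newton method of [9] faces two obstacles. Geometric backtracking can miss, in every step, the interval of acceptable stepsizes beyond a kink. In $\ell_2$, a large residual can also be passed on to ever new indices. The conditions $\tau_{l+1}/\tau_l\to1$ and $\omega_k+w_k\to\infty$ remove these obstacles without changing the Newton equation, and neither can be weakened if all operators are to be covered. For a fixed matrix, Theorem 4.2 gives the exact range of safe backtracking factors.

Our results assume exact arithmetic and give no a priori bound on the number of steps. The counterexamples are specially constructed, so they are compatible with the good numerical behavior reported in [9]. Iteration bounds for particular classes of operators and the treatment of inexact Newton directions are natural next questions.
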